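# The Price of Competitive Smoothing for Structured Conditional Probability Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Good–Turing smoothing learns every probability vector, over an alphabet of any size, almost as well as an oracle that knows the vector up to relabeling. We ask whether low-rank conditional probability matrices, such as bigram models, can be smoothed equally well under KL-risk. We show that this is impossible, already at rank two. At every large sample size, every estimator trails the oracle by an absolute constant on some matrix with only two distinct rows. We then determine the cost of catching up. For each fixed non-negative rank $m\ge2$, an estimator with $n+t$ samples can match an oracle with $n$ samples, uniformly over all models and vocabularies, if and only if $t/n^{m/(m+2)}\to\infty$. The obstruction is a discontinuous phase transition, which the oracle reaches first.

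## 1 Introduction

A central difficulty in language modeling is that the vocabulary is large compared to the data. There are two classical remedies. *Smoothing* moves probability from observed events to unobserved ones. *Structure* lets different contexts share their data. Falahatgar, Ohannessian and Orlitsky [6] combined the two for $k\times k$ conditional probability matrices of non-negative rank $m$, by smoothing inside the factorization. For matrices with large enough entries they obtained a KL-risk of order $km/n$, up to logarithms.

Such bounds say little when the vocabulary size $k$ is comparable to the sample size $n$, which is when smoothing matters most. For probability vectors, the theory that covers this regime is *competitive optimality*. Orlitsky and Suresh [15] showed that a Good–Turing estimator is, on every distribution, within $o(1)$ of an oracle that knows the probabilities but not which word has which. The $o(1)$ term does not depend on $k$.

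The best empirical results of [6] came from absolute discounting, and its authors suggested competitive optimality as a possible explanation. This raises a basic question: can any smoothing method for low-rank matrices be competitively optimal? Such a method would exploit rank, power laws and sparsity together, as well as a method designed for the particular language at hand.

We answer this question. Our contributions are:

- An impossibility theorem. At rank two, and at every higher rank, the regret against the oracle is bounded away from zero.
- A proof that the regret stays bounded away from zero even if the estimator receives $O(n^{m/(m+2)})$ more samples than the oracle.
- A matching estimator, which does not know $m$, and whose regret vanishes for any surplus of larger order.

Section 2 discusses related work. Section 3 defines the problem and Section 4 states the results. Section 5 describes the estimator, Section 6 contains the proofs, and Section 7 concludes.

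## 2 Related Work

Competing with an oracle that knows the parameters up to permutation goes back to Robbins [17]. For probability vectors, vanishing alphabet-free regret was proved in KL-risk by [15], using variants of Good–Turing [8], and in $\ell_1$-risk by [20]. Han, Niles-Weed, Shen and Wu [9] attain the optimal KL-regret $\min\{n^{-2/3},k/n\}$ under Poisson sampling, up to logarithms of $nk$. They name competitive $N$-gram estimation as a further direction. Kneser–Ney smoothing and a contextual form of Good–Turing were studied competitively in [7].

The work on low-rank probability matrices that we know of is minimax. It includes near-optimal $\ell_1$ guarantees [4, 11], following [10], and KL guarantees under entrywise bounds [6, 22].

Our upper bound uses universal compression of *patterns* [14]. For i.i.d. sources the pattern redundancy is $n^{1/3}$ up to logarithms [1, 19]. Dhulipala and Orlitsky [5] showed that it remains sublinear for hidden Markov models, and we follow their reduction to multidimensional profiles. We normalize maximum likelihood as in [18] and average predictions as in [21]. A sharp threshold needs a redundancy bound without logarithms, so we prove one. Its congruence step is a Poisson analog of Gaussian smoothing on lattices [13].

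The lower bound is our main contribution. A redundancy of order $n^{m/(m+2)}$ only suggests a regret of order $n^{-2/(m+2)}$, its average per sample. We show that a constant fraction of the redundancy can fall due within a window of $O(n^{m/(m+2)})$ samples. Two ingredients are familiar. Small perturbations of well-separated probabilities are standard in lower bounds for the vector case [1, 15]. Abrupt transitions in planted models, and their analysis by moments, appear in [2, 3, 12, 16]. The new step couples the two, so that not knowing the perturbations delays the transition.

## 3 Problem Statement

The data $\mathcal D_n$ are $n$ i.i.d. context–word pairs $(X_s,Y_s)\in[k']\times[k]$ with law $\pi_iP_{ij}$. A model $\theta=(\pi,P)$ belongs to $\mathcal P_m$ if $P=AB$, with stochastic factors of inner dimension $m$. We call the rows of $B$ *topics*. The KL-risk of a stochastic matrix $Q$ is
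$$R(Q)=\sum_{ij}\pi_iP_{ij}\log\frac{P_{ij}}{Q_{ij}},$$
with natural logarithms. A *relabeling* of $\theta$ applies one permutation to the contexts and another to the words.

**Definition 1** (Regret). *The oracle risk, and the regret with $t$ extra samples, are*
$$R_n^\star(\theta)=\min_{Q_n}\ \max_{\theta'\text{ relabeling of }\theta}\mathbb E_{\theta'}[R(Q_n)],$$
$$\Delta_m(n,t)=\sup_{k',k}\ \inf_{Q_{n+t}}\ \sup_{\theta\in\mathcal P_m}\Big(\mathbb E_\theta[R(Q_{n+t})]-R_n^\star(\theta)\Big).$$
*Here $Q_n$ ranges over estimators that use $n$ samples.*

Let $\bar p_\theta$ be the law of the data when $\theta$ is first relabeled uniformly at random. The Bayes estimator is $\bar p_\theta(Y_{n+1}=j\mid X_{n+1}=i,\mathcal D_n)$. It commutes with relabeling, so it has the same risk on all relabelings and attains $R_n^\star(\theta)$.

Thus $R_n^\star(\theta)$ is a Bayes risk, and it is non-increasing in $n$. It is also the least risk at $\theta$ of any estimator that treats names symmetrically. The oracle is therefore at least as good as Kneser–Ney and the symmetrically initialized algorithms of [6], even with their parameters tuned to $\theta$.

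Taking $k=1$ shows that $\Delta_m\ge0$. Clearly $\Delta_m$ is non-increasing in $t$. The case $m=1$, $t=0$ is the vector problem.

## 4 Main Results

**Theorem 2** (Threshold). *Fix $m\ge2$. For any sequence $t_n\ge 0$,*
$$\Delta_m(n,t_n)\to0\qquad\text{if and only if}\qquad t_n/n^{m/(m+2)}\to\infty .$$
*In particular, $\liminf_n\Delta_2(n,0)>0$.*

This follows at once from the next two results.

**Theorem 3** (Upper Bound). *There is an absolute constant $\bar c$ such that, for $1\le t\le n$ and $m\le(\log n)/\bar c$, the estimator of Section 5 satisfies*
$$\mathbb E[R(Q_{n+t})]\le R^\star_n(\theta)+\bar c\,\frac{n^{m/(m+2)}}{t}\qquad\text{for all }\theta\in\mathcal P_m .$$
*Moreover, $\Delta_m(n,0)\le\log(6m)$ for all $m,n\ge1$.*

**Theorem 4** (Lower Bound). *For each $m\ge2$ there is $c_m>0$ such that, for $n\ge1/c_m$ and $0\le t\le c_mn$,*
$$\Delta_m(n,t)\ \ge\ c_m\min\Big\{1,\ \frac{n^{m/(m+2)}}{t}\Big\}^{(m+2)/2}.$$
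*The minimum is $1$ when $t=0$. The hard models have $k'\le k\le n$, positive entries, and $m$ distinct rows.*

The bound $\log(6m)$ comes from an estimator that ignores the context. So, for fixed $m$ and no extra samples, no estimator has a competitive guarantee better than that of a unigram model by more than a constant factor.

A positive matrix with two distinct rows is also a two-class bigram model, and a softmax model with two-dimensional embeddings. The impossibility therefore applies to these families too. Adding contexts of probability zero makes the hard models square without changing $R_n^\star$. The lower bound then also holds against the stronger oracle for which contexts and words are relabeled by the same permutation.

## 5 Algorithm

The oracle predicts with $\bar p_\theta$. We replace it by one distribution that nearly dominates every $\bar p_\theta$. Theorem 4 shows that a prediction made at a single sample size can be poor, so we average over $t$ sample sizes.

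**Algorithm:** PATTERN-SMOOTHED LOW-RANK

- Input: $N=n+t$ pairs, and $t$.
- For each $r\ge1$ and each sequence $u$ of $N$ pairs, let $q_r(u)=\sup_{\theta\in\mathcal P_r}\bar p_\theta(u)/\mathcal S_r$, where $\mathcal S_r$ makes the sum over $u$ equal to one.
- Let $q=\sum_{r\ge1}q_r/(r(r+1))$.
- For $n\le s<N$, let $Q^{(s)}_{ij}=q(Y_{s+1}=j\mid X_{s+1}=i,\mathcal D_s)$.
- Output: $\frac1t\sum_{s=n}^{N-1}Q^{(s)}$.

Like the global minimizer analyzed in [6], this is an idealized estimator. We do not claim that it can be computed efficiently.

## 6 Analysis

### 6.1 The upper bound

We first cover all Poisson laws by non-negative combinations from one small dictionary.

**Lemma 5** (Dictionary). *There are absolute constants $C,L_0$ such that, for each $L\ge L_0$, there is a countable family $\Gamma$ of sub-probability mass functions on $\{0,1,\dots\}$, with sizes $s(\mu)$, satisfying the following.*

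*(a) The point mass $\delta_0$ is in $\Gamma$ and has size $0$. Every other $\mu$ has positive size and vanishes below $s(\mu)$.*

*(b) $\sum_{\mu\ne\delta_0}e^{-js(\mu)/L}\le C\sqrt L\,j^{-1/4}$ for all $j\ge1$.*

*(c) For every $\lambda\ge0$ there are weights $w_\mu\ge0$ with $\mathrm{Poi}_\lambda\le\sum_\mu w_\mu\mu$ pointwise and $\sum_\mu w_\mu\le e^{C\lambda/L}$.*

*Proof.* The family has three kinds of members.

1. The point masses $\delta_x$ for $x\le4L^{1/4}$, of size $x$.
2. The uniform laws on the integers in $[r^2,(r+1)^2)$ for $r\ge1$, of size $r^2$.
3. For each power of two $D\in[L^{1/4}/2,L]$, and each multiple $M\le8D$ of $g=\lceil D^{3/4}L^{-1/4}\rceil$, the law $\mathrm{Bin}(M,\frac12)$ restricted to $[D/2,\infty)$, of size $D/2$.

Property (a) is clear. The number of members with size in $(0,x]$ is $O((Lx)^{1/4}+\sqrt x)$. Integrating this against $(j/L)e^{-jx/L}$ gives (b).

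For (c), let $X\sim\mathrm{Poi}_\lambda$. On any set $E$ of positive integers, members of the second kind dominate $\mathrm{Poi}_\lambda$ with total weight at most
$$3\,\mathbb E[X;X\in E]=3\lambda\Pr(X+1\in E),\tag{1}$$
because the interval containing $x$ has at most $3x$ points.

*Case $\lambda<L^{1/4}$.* Use point masses up to $4L^{1/4}$ and (1) beyond. By the Poisson tail bound, the total weight is at most $1+\lambda/L$.

*Case $\lambda\ge L$.* Use $\delta_0$, and give each interval a weight equal to its length times the maximum of $\mathrm{Poi}_\lambda$ on it. The three intervals around the mode contribute $O(1)$. By unimodality, any other interval contributes at most three times the mass of its neighbor on the side of the mode. The total is $O(1)$.

*Case $L^{1/4}\le\lambda<L$.* Outside $[\lambda/2,2\lambda]$, using $\delta_0$ and (1) costs at most $\lambda/L$. For the remaining points, choose $D\le\lambda<2D$. Expanding in roots of unity gives, for every residue $a$,
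$$\big|g\Pr(X\equiv a \bmod g)-1\big|\le\sum_{r=1}^{g-1}e^{-\lambda(1-\cos(2\pi r/g))}\le\frac D{2L}.\tag{2}$$
Indeed, the sum is empty if $g=1$. Otherwise $g\le2D^{3/4}L^{-1/4}$, and the sum is at most $2\sum_{r\ge1}e^{-8\lambda r^2/g^2}\le3e^{-2\sqrt{L/D}}$. The bound (2) also holds for $\mathrm{Poi}_{2\lambda}$.

Now sum the identity
$$\mathrm{Poi}_{2\lambda}(M)\,\mathrm{Bin}(M,\tfrac12)(x)=\mathrm{Poi}_\lambda(x)\,\mathrm{Poi}_\lambda(M-x)$$
over the multiples $M\le8D$ of $g$. For $x\in[\lambda/2,2\lambda]$, the sum is at least
$$\mathrm{Poi}_\lambda(x)\Big(\frac{1-D/(2L)}g-\Pr(X>2\lambda)\Big)\ge\mathrm{Poi}_\lambda(x)\,\frac{1-3D/(4L)}{g}.$$
The coefficients $\mathrm{Poi}_{2\lambda}(M)$ add up to at most $(1+D/(2L))/g$. So these points are covered with total weight at most $1+5D/L$. ∎

**Lemma 6** (Normalizer). *Under the conditions of Theorem 3, $\log\mathcal S_m=O(N^{m/(m+2)})$, with an absolute constant.*

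*Proof.* The *pattern* of a sequence is the partition of its positions according to equal symbols. Since $\bar p_\theta(u)$ depends only on the context pattern $\omega$ and the word pattern $\omega'$,
$$\mathcal S_m=\sum_{\omega,\omega'}\sup_\theta\Pr\nolimits_\theta(\omega,\omega').$$
Given the latent topic sequence $z\in[m]^N$, the two patterns are independent. Each comes from drawing the symbol at position $s$ from a law that depends only on $z_s$. Also $\sum_z\sup_\theta\Pr_\theta(z)\le(N+1)^m$, by counting types. Hence
$$\mathcal S_m\le(N+1)^m\mathcal T^2,\qquad \mathcal T=\max_z\sum_\omega\sup\Pr(\omega\mid z),$$
where the supremum is over $m$ laws on any finite alphabet.

Fix $z$, and let topic $l$ occur $N_l$ times. Each symbol has a vector of $m$ counts. Call the multiset of non-zero count vectors the *profile*. Patterns with the same profile are equally likely, so we may sum over profiles instead. Replacing each $N_l$ by an independent $\mathrm{Poi}_{N_l}$ number of draws reduces the probability of any such profile by a factor of at most $(3N)^m$. The counts are then independent Poisson variables, with means adding up to $N$.

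Apply Lemma 5(c) to every count and expand the product. Each term assigns a vector in $\Gamma^m$ to each symbol, and the terms have total weight at most $e^{CN/L}$. A term induces a sub-probability law on profiles. This law depends only on the multiset $\psi$ of assigned vectors other than $(\delta_0,\dots,\delta_0)$. By (a), it gives no mass to profiles of total count $N$ unless the sizes in $\psi$ add up to at most $N$. If $\Psi$ is the number of such multisets, then
$$\mathcal T\le(3N)^me^{CN/L}\,\Psi .$$

Let $F_j$ be the sum in (b), and let $s(v)$ be the total size of a vector $v\in\Gamma^m$. The generating function for multisets gives
$$\log\Psi\le\frac NL-\sum_{v:\,s(v)>0}\log\big(1-e^{-s(v)/L}\big)=\frac NL+\sum_{j\ge1}\frac{(1+F_j)^m-1}{j}.$$
By (b) and convexity, $(1+F_j)^m-1\le j^{-1/4}(C_1\sqrt L)^m$, with $C_1=C+1$. Take $L=N^{2/(m+2)}/C_1^2$, which is at least $L_0$ if $\bar c$ is large. Then $N/L$, $(C_1\sqrt L)^m$ and $m\log(3N)$ are all $O(N^{m/(m+2)})$. ∎

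*Proof of Theorem 3.* Each $Q^{(s)}$ commutes with relabeling, so its risk at $\theta$ equals its average risk over relabelings. This exceeds $R_s^\star(\theta)$ by the conditional KL-divergence between the predictions of $\bar p_\theta$ and $q$ for $Y_{s+1}$. The chain rule gives
$$\sum_{s=n}^{N-1}\Big(\mathbb E[R(Q^{(s)})]-R_s^\star(\theta)\Big)\le D(\bar p_\theta\|q)\le\log\big(m(m+1)\mathcal S_m\big).\tag{3}$$
The first claim follows from Lemma 6, convexity of $R$, and $R_s^\star\le R_n^\star$.

For the second claim, let $C_j$ be the count of word $j$, $p_j$ its marginal probability, and $U$ the set of unseen words. In every context, give mass $C_j/(2n)$ to each seen word and spread mass $\frac12$ uniformly on $U$. If $U$ is empty, renormalizing only helps.

The oracle is also uniform on $U$. So the regret is at most our risk after merging $U$ into a single word. The mutual information between context and word is at most $\log m$. By Jensen's inequality, the merged risk is therefore at most
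$$\log m+\log\Big(2+\sum_{j\notin U}2np_j^2/C_j\Big).$$
Since $\mathbb E[1/C_j;\,C_j\ge1]\le2/(np_j)$, its expectation is at most $\log(6m)$. ∎

### 6.2 The hard models

The construction hides a set $S$ of rare contexts that almost never produce a set $T$ of rare words. This pair becomes recoverable abruptly, at some sample size $n_0$. The model also contains $h\asymp n_0^{m/(m+2)}$ bits. The oracle knows them, while an estimator can learn little about them before it finds $S$. It must then absorb order $h$ nats within order $h+\sqrt{n_0}$ samples. When $m\ge2$, this is a constant per sample.

Set $\gamma=10^{-3}$, $\varepsilon=\gamma^2$ and $\alpha=1-\varepsilon$. We choose, in this order, a small absolute constant $\rho$ with $1/\rho$ an integer, a small $\kappa=\kappa(m)>0$, and a large multiple $K$ of $1/\rho$. Put
$$\delta=\rho^3,\qquad J=\lfloor(\kappa K)^{1/(m+2)}\rfloor,\qquad h=J^m,$$
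$$\mathcal Z=\{J/\delta,\dots,J/\delta+J-1\}^m,\qquad \Sigma=\sum_{z\in\mathcal Z}z_1 .$$
Any two coordinates of points in $\mathcal Z$ are within a factor $1+\delta$.

There are $K$ *rare contexts*, each of probability $(1-\delta)/K$, and $m$ *anchor contexts*, each of probability $\delta/m$. There are $K$ *rare words*, and $2h$ *frequent words* $(z,a)\in\mathcal Z\times\{1,2\}$.

The parameters are a set $S$ of $\rho K$ rare contexts, a set $T$ of $\rho K$ rare words, and signs $b\in\{\pm1\}^{\mathcal Z}$. We draw them independently and uniformly. For a small $\eta>0$, specified later, the topics are:

| | rare word $j$ | word $(z,1)$ | word $(z,2)$ |
|---|---|---|---|
| topic $l\ne2$ | $\dfrac1{2K}$ | $\dfrac{z_l}{6\Sigma}$ | $\dfrac{2z_l}{6\Sigma}$ |
| topic $2$ | $\dfrac{1+\alpha(\rho-\mathbf 1_T(j))}{2K}$ | $\dfrac{z_2(1+\eta b_z)}{6\Sigma}$ | $\dfrac{z_2(2-\eta b_z)}{6\Sigma}$ |

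Anchor $l$ uses topic $l$. Contexts in $S$ use topic 2, and the other rare contexts use topic 1.

We call $a$ the *mark* of the word $(z,a)$. Deleting the marks gives the *coarse data*, whose law depends on neither $b$ nor $\eta$.

### 6.3 An abrupt transition

For a candidate pair $(S',T')$, write
$$u=\frac{|S\cap S'|}{\rho K},\qquad v=\frac{|T\cap T'|}{\rho K},\qquad w=\frac{u+v}2 .$$
Call the candidate *far* if $w\le\gamma$, *near* if $w\ge1-\gamma$, and *middle* otherwise.

**Lemma 7** (Transition). *There are integers $n_0$ and $W$ with*
$$\frac{K\log(1/\rho)}{8\rho}\le n_0=O_\rho(K),\qquad 2\sqrt{n_0}\le W=O_\rho(h+\sqrt K),$$
*such that each of the following holds with probability at least $1-\gamma^2$.*

*(a) Given $n_0-W$ coarse samples, the posterior mass of far candidates is at least $1-e^{-19h}$.*

*(b) Given $n_0+W$ coarse samples, the posterior mass of near candidates is at least $1-e^{-19h}$.*

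*Proof.* By symmetry we may fix $(S,T)$. In this proof, $o(1)$ denotes a term made arbitrarily small by taking $\rho$ small and then $K$ large.

*One sample.* Let $p_0$ be the law of a coarse sample when all rare contexts use topic 1 and anchor 2 is made uniform on the rare words. Let $f_{S,T}\in[\varepsilon,2]$ be the likelihood ratio to $p_0$. For a rare context $i$ and a rare word $j$,
$$f_{S,T}(i,j)=1+\alpha\mathbf 1_S(i)\big(\rho-\mathbf 1_T(j)\big).$$
On frequent words the ratio is $1+O(\delta)$, and the anchors have total probability $\delta$. We claim that
$$\mathbb E f_{S',T'}\le1+\tfrac{\rho^2}2\big(uv+O(\rho)\big),\tag{4}$$
$$\mathbb E\log f_{S',T'}\ge\tfrac{\rho^2}2\big(\alpha-(1-\alpha uv)\log\tfrac1\varepsilon-O(\rho)\big).\tag{5}$$

For (4), the left side equals $1+\mathbb E_{p_0}(f_{S,T}-1)(f_{S',T'}-1)$. Rare pairs contribute $\frac{1-\delta}2\alpha^2\rho u(\rho v-\rho^2)$ to the last term, and the rest contribute $O(\delta)$.

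For (5), condition on a rare pair, an event of probability $(1-\delta)/2$. The set $S'\times T'$ has probability $\rho^2(1-\alpha uv+\alpha\rho u)$, and there $f_{S',T'}\ge\varepsilon$. The rest of the rows of $S'$ have probability $\rho-O(\rho^2)$, and there $f_{S',T'}=1+\alpha\rho$. Other rare pairs contribute zero, and all remaining pairs contribute $O(\delta)$.

*Middle candidates are negligible.* After $s$ samples, let $Z$ be the prior average of the product of the ratios $f_{S',T'}$. Split it as $Z_{\rm far}+Z_{\rm mid}+Z_{\rm near}$. The three posterior masses are these terms divided by $Z$. Put
$$\Lambda=\rho K\log(1/\rho),\qquad \bar n=\lfloor(4+2\gamma)\Lambda/\rho^2\rfloor .$$
A random $S'$ contains a given $j$-element set with probability at most $\rho^j$. So given overlaps $(u,v)$ have prior probability at most
$$4^{\rho K}\rho^{(u+v)\rho K}=e^{-(2w-o(1))\Lambda}.\tag{6}$$
For $s\le(1+\rho)\bar n$, combining (4), (6) and $uv\le w^2$ gives
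$$\mathbb EZ_{\rm mid}\le(K+1)^2\max_{\gamma\le w\le1-\gamma}e^{((2+\gamma)w^2-2w+o(1))\Lambda}\le e^{-\gamma^2\Lambda/2}.$$
Under the prior, $Z$ is the density of the data with respect to $p_0^{\otimes s}$, so $\mathbb E[1/Z]=1$. Two applications of Markov's inequality yield
$$\Pr\big(Z_{\rm mid}/Z>e^{-\gamma^2\Lambda/4}\big)\le2e^{-\gamma^2\Lambda/8}.\tag{7}$$

*The odds have a steady drift.* Let $\ell_s=\log(Z_{\rm near}/Z_{\rm far})$. A new sample multiplies $Z_{\rm near}$ by a weighted average of the ratios $f_{S',T'}$ over near candidates. By Jensen's inequality, the expected increment of $\log Z_{\rm near}$ lies between the minimum of $\mathbb E\log f_{S',T'}$ and the maximum of $\log\mathbb Ef_{S',T'}$ over those candidates. The same holds for $Z_{\rm far}$.

Near candidates have $uv\ge1-2\gamma$, far candidates have $uv\le\gamma^2$, and $\log(1/\varepsilon)<14$. Hence (4) and (5) give
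$$\rho^2/4\le\mathbb E\ell_{s+1}-\mathbb E\ell_s\le8\rho^2.\tag{8}$$

*The odds change sign.* The prior mean of $w$ is $\rho$, so far candidates have prior mass at least $\frac12$. With (6), this gives $\ell_0\le-\Lambda$.

At $s=\bar n$, keep only the true pair in $Z_{\rm near}$. Its prior mass is at least $e^{-(2+o(1))\Lambda}$, so (5) gives
$$\mathbb E\log Z_{\rm near}\ge\big((2+\gamma)(1-15\varepsilon)-2-o(1)\big)\Lambda\ge\gamma\Lambda/2 .$$
By (4), $\mathbb E\log Z_{\rm far}\le3\gamma^2\Lambda$. Thus $\mathbb E\ell_{\bar n}>0$. Let $n_0$ be the least $s$ with $\mathbb E\ell_s\ge0$. By (8), $\Lambda/(8\rho^2)\le n_0\le\bar n$.

*The window is short.* Changing one sample changes $\ell_s$ by at most $2\log(2/\varepsilon)$. The Efron–Stein inequality then gives $\operatorname{Var}\ell_s=O(s)$. Take $W=\lceil C_\rho(h+\sqrt K)\rceil$ with $C_\rho$ large. By (8) and Chebyshev's inequality, each of
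$$\ell_{n_0-W}\le-20h,\qquad \ell_{n_0+W}\ge20h$$
holds with probability at least $1-\gamma^2/2$. As $K$ grows, $h\to\infty$ and $W/K\to0$. So (7) applies at both sample sizes and completes the proof. ∎

### 6.4 What the transition reveals

Now set $\eta^2=12h/(\rho n_0)$, which tends to zero as $K$ grows. The definition is not circular, because $n_0$ depends only on the coarse law.

**Lemma 8** (Information jump). $I(b;\mathcal D_{n_0+W})-I(b;\mathcal D_{n_0-W})\ge h/4$.

*Proof.* Let $s=n_0\pm W$. Write $\mathcal C$ for the coarse data and $\mathcal M$ for the marks. Given $(\mathcal C,S,T,b)$, the marks are independent. Call a mark *biased* if its context is in $S$ or is anchor 2. A biased mark at $z$ equals 1 with probability $(1+\eta b_z)/3$. Any other mark equals 1 with probability $1/3$.

Let $N(U)$ be the number of samples with context in $U$. Let $\mathcal E$ be the event that anchor 2 occurs at most $\gamma\rho n_0$ times and that
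$$N(U)\le2n_0|U|/K+\gamma\rho n_0\quad\text{for every set $U$ of rare contexts}.$$
Since $s\le1.5n_0$, we have $\mathbb Ee^{N(U)/2}\le e^{n_0|U|/K}$. So each $U$ fails with probability at most $e^{-\gamma\rho n_0/2}$. The anchor condition similarly fails with probability at most $e^{(\delta-\gamma\rho/2)n_0}$. As $\rho n_0\ge K\log(1/\rho)/8$, a union bound gives $\Pr(\mathcal E^c)\le e^{-K}$ for small $\rho$. The event $\mathcal E^c$ therefore contributes $O(1)$ to the bounds below.

*Before the transition.* Let $s=n_0-W$. Let $r_{S'}$ be the likelihood ratio of the marks under $(S',b)$ to wholly unbiased marks. Write $\langle\cdot\rangle$ for the posterior average over $(S',T')$ given $\mathcal C$. Since $b$ is independent of $(\mathcal C,S,T)$,
$$I(b;\mathcal D_s)=I(b;\mathcal M\mid\mathcal C)\le\mathbb E\log\langle r_{S'}\rangle .$$

The $\chi^2$-divergence of a biased mark from an unbiased one is $\eta^2/2$. Averaging $r_{S'}$ over the true marks therefore gives $(1+\eta^2/2)^{N'}$, where $N'$ counts the marks biased under both $S$ and $S'$. On $\mathcal E$ we have $N'\le2(u+\gamma)\rho n_0$. By Jensen's inequality,
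$$I(b;\mathcal D_s)\le\mathbb E\log\big\langle e^{12(u+\gamma)h}\big\rangle+O(1).$$
The exponent is at most $36\gamma h$ for far candidates, and at most $13h$ for all candidates. Lemma 7(a) gives
$$I(b;\mathcal D_{n_0-W})\le(36\gamma+13\gamma^2)h+O(1)\le0.04h .$$

*After the transition.* Let $s=n_0+W$. The chain rule and the independence of $b$ give
$$I(b;\mathcal D_s)\ge I(b;\mathcal M\mid\mathcal C,S,T)-I(\mathcal M;S,T\mid\mathcal C,b).\tag{9}$$

The first term splits over $z\in\mathcal Z$. Let $N_z$ be the number of biased marks at $z$. It is binomial, with success probability at least $\rho/(3h)$. The laws of one such mark under $b_z=1$ and $b_z=-1$ have Bhattacharyya coefficient
$$\tfrac13\sqrt{1-\eta^2}+\tfrac13\sqrt{4-\eta^2}\le1-\eta^2/4 .$$
The binary entropy of $p$ is at most $2\sqrt{p(1-p)}\log2$. So the conditional entropy of $b_z$ is at most
$$\mathbb E(1-\eta^2/4)^{N_z}\log2\le e^{-n_0\rho\eta^2/(12h)}\log 2=e^{-1}\log2 .$$
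The first term of (9) is thus at least $0.43h$.

For the second term, draw $(S',T')$ independently from the posterior given $\mathcal C$. By convexity, this term is at most the expected KL-divergence between the laws of the marks under $(S,b)$ and under $(S',b)$. Each mark with context in $S\triangle S'$ contributes at most $\eta^2$, and the others contribute nothing. On $\mathcal E$, the total is at most $12h\,(4(1-u)+\gamma)$.

By Lemma 7(b), $u\ge1-2\gamma$ except with probability $2\gamma^2$. So the second term is at most $12h(9\gamma+10\gamma^2)+O(1)\le0.12h$. Hence $I(b;\mathcal D_{n_0+W})\ge0.31h$. ∎

To use its knowledge of $b$, the oracle must recognize the frequent words. Relabel the model uniformly at random, and let $G$ record the names given to each anchor and each frequent word. Given $G$, the model is the one above, with $(S,T,b)$ still independent and uniform.

**Lemma 9** (Recognizing the words). *If $\kappa$ is small enough, then $H(G\mid\mathcal D_s)\le h/100$ for $s=\lceil n_0/2\rceil$ and all large $K$.*

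*Proof.* Constants here may depend on $m$ and $\rho$, but not on $\kappa$. Rare contexts and rare words have expected counts $O(1)$. Anchors and frequent words have expected counts at least a positive power of $K$. By Chernoff bounds, the counts identify the set of anchors and the set of frequent words, with error probability smaller than any power of $1/K$. By Fano's inequality, these sets cost $o(1)$ nats. Ordering the anchors costs at most $\log m!$.

Let $V$ be the count of the pair (anchor $l$, word $(z,a)$), divided by
$$\tau=\frac{s\delta}{6m\Sigma}=\Omega(J/\kappa).$$
Its mean is within $\eta z_l$ of the integer $az_l$, and its variance is at most $3z_l/\tau$. Since $\eta^2J^2=O(J^{m+2}/K)=O(\kappa)$, we get $\mathbb E|V-az_l|=O(\sqrt\kappa)$.

Rounding $V$ to the nearest integer therefore leaves an integer error with mean absolute value $O(\sqrt\kappa)$. The entropy of an integer variable tends to zero with its mean absolute value. Choose $\kappa$ so that this entropy is at most $1/(400m)$.

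The vectors $az$ are distinct for distinct frequent words. Hence the data and the $2hm$ rounding errors, listed in the order of the words' names, determine the rest of $G$. The total cost is at most $h/200+\log m!+o(1)$. ∎

### 6.5 Proof of Theorem 4

Consider three Bayes risks after $s$ samples from the randomly relabeled model:

- $e_s$, for an estimator that is told $G$;
- $o_s$, for one that is told $b$, which is the oracle risk averaged over $b$;
- $g_s$, for one that is told both.

Their differences are
$$e_s-g_s=I(b;Y_{s+1}\mid X_{s+1},\mathcal D_s,G),\qquad o_s-g_s=I(G;Y_{s+1}\mid X_{s+1},\mathcal D_s,b).$$
Both are non-negative. Given $G$, the context $X_{s+1}$ is independent of $(b,\mathcal D_s)$. So the chain rule, with Lemmas 8 and 9, gives
$$\sum_{s=n_0-W}^{n_0+W-1}(e_s-g_s)\ge\frac h4,\qquad\sum_{s\ge n_0/2}(o_s-g_s)\le\frac h{100}.\tag{10}$$
The sequence $e_s$ is non-increasing. Also $e_0\le\log2$, since every topic is entrywise at most twice topic 1. Therefore
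$$\sum_{s\ge0}(e_s-e_{s+r})\le r\qquad\text{for all }r\ge0.\tag{11}$$

It remains to move the window to the prescribed sample size $n$. Add a word $\star$, and replace every topic $\beta$ by $\varphi\beta+(1-\varphi)\delta_\star$. The model still has $m$ distinct rows. Draw $\varphi$ so that $(n+1)\varphi$ is uniform on $[n_0-2W,n_0+2W]$. For large $K$,
$$\frac{n_0}{2n}\le\varphi\le\bar\varphi:=\frac{2n_0}n .$$
We will choose $K$ so that
$$\bar\varphi\le\tfrac14\qquad\text{and}\qquad t\bar\varphi\le h/20 .\tag{12}$$

Let $\nu\sim\mathrm{Bin}(n,\varphi)$ count the first $n$ samples whose word is not $\star$. Let $\nu'\sim\mathrm{Bin}(t,\bar\varphi)$ be independent of everything else.

Tell an arbitrary estimator $\varphi$, $G$ and the name of $\star$. The samples with word $\star$ then carry no further information. So, given $\varphi$, its average risk with $n+t$ samples is at least $\varphi\,\mathbb E[e_{\nu+\nu'}\mid\varphi]$.

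If the oracle were told the name of $\star$, it could discard those samples and have average risk at most $\varphi\,\mathbb E[o_\nu\mid\varphi]$. Withholding the name costs at most its conditional entropy given the data. This is $e^{-\Omega(n)}$ by Fano's inequality, because $\star$ has probability at least $\frac34$ and $k\le n$.

The average of the regret divided by $\varphi$ is therefore at least
$$\mathbb E(e_\nu-g_\nu)-\mathbb E(o_\nu-g_\nu)-\mathbb E(e_\nu-e_{\nu+\nu'})-o(1),\tag{13}$$
where $o(1)\to0$ as $K\to\infty$.

Integrating over $\varphi$ gives
$$\Pr(\nu=s)=\frac1{4W}\Pr\big(|(n+1)\xi_s-n_0|\le2W\big),\qquad\xi_s\sim\mathrm{Beta}(s+1,n-s+1).$$
This is at most $1/(4W)$ for every $s$. The variable $(n+1)\xi_s$ has mean in $[s,s+1]$ and variance at most $s+1$. Since $W^2\ge4n_0$, Chebyshev's inequality shows that $\Pr(\nu=s)\ge1/(8W)$ for $n_0-W\le s<n_0+W$. Finally, $\Pr(\nu<n_0/2)=e^{-\Omega(K)}$, and $o_s-g_s\le\log(K+2h)$ for all $s$.

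By (10)–(12), the quantity (13) is at least
$$\frac hW\Big(\frac1{32}-\frac1{400}-\frac1{80}\Big)-o(1).$$
Because $m\ge2$, we have $h\ge\frac12\sqrt{\kappa K}$ for large $K$. So $h/W$ is bounded below by a positive constant. Some choice of $\varphi$, $b$ and relabeling therefore has regret $\Omega_m(\varphi)=\Omega_m(K/n)$.

Since $n_0=\Theta(K)$ and $h=\Theta_m(K^{m/(m+2)})$, both conditions in (12) hold when $K$ is the largest multiple of $1/\rho$ not exceeding
$$a_m\min\big\{n,\ (n/t)^{(m+2)/2}\big\},$$
for a small constant $a_m>0$. If $c_m$ is small enough, the hypotheses $n\ge1/c_m$ and $t\le c_mn$ make $K$ as large as required. Substituting this $K$ proves the theorem. ∎

The argument also works when the sample size is Poisson, as is usual in the vector case. One replaces the binomial counts by Poisson counts and the beta variable by a gamma variable.

## 7 Conclusion

The competitive optimality of Good–Turing smoothing does not survive the introduction of even two latent classes. It is restored by a vanishing fraction of extra data, and the critical fraction is exactly of order $n^{-2/(m+2)}$.

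Every large sample size is bad for some model. For a given model, however, bad sample sizes are rare: taking $t=n$ in (3) shows that the regret of $Q^{(s)}$, averaged over $n\le s<2n$, is $O(n^{-2/(m+2)})$. Our hard models are engineered and our constants are very small. The theorem thus limits what can be guaranteed uniformly, and makes no prediction about a particular corpus.

Several questions remain. One is whether $\Delta_m(n,0)$ grows like $\log m$. Another is the exact decay of the regret above the threshold, where Theorems 3 and 4 differ. The most useful may be whether an efficient method, such as absolute discounting inside the factorization, can compete with all efficient symmetric estimators.
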